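# Tight Limits of Time-Blind Incentive Contracts for Federated Learning over a Priced Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated learning market of Ding, Gao, and Huang, a network operator prices upload time slots, while the server rewards data regardless of when it is uploaded. We determine how much the server can gain by making rewards depend on the slot as well. Users are nonatomic, the server selects among their equilibria, and contracts are compared at the same prices. In the original model, where users share one data capacity and one congestion sensitivity, the supremum of the relative saving is exactly $\frac{2}{\sqrt3}(\frac13-\ln\frac97)\approx 9.47\%$. When both quantities may vary across users, the cost ratio is unbounded. Its worst case is $(1+o(1))\sqrt T$ with $T$ slots, $(\frac{2}{\sqrt3}+o(1))\sqrt{\ln D/\ln\ln D}$ when capacities lie within a factor $D$, and $(\frac23+o(1))\sqrt{\ln R/\ln\ln R}$ when positive sensitivities lie within a factor $R$. These three lower bounds hold at every price vector below a suitably small cap. The matching upper bounds hold at all prices, even against a server that knows and schedules every user. They need only a linear reward with a minimum data size.

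## I. Introduction

### A. Background and Motivations

Federated learning users send their model updates through a shared network. They pay the operator and suffer from congestion, and the server's rewards must cover both costs. The server therefore has a stake in when its users upload.

Ding, Gao, and Huang [1], [2] model this market with two instruments. The operator attaches a price to each time slot, and the server attaches a reward to each data size. The contract in [1] is *time-blind*: an update earns the same reward in every slot. Users then equalize their network costs over the occupied slots, which reduces the contract problem to one dimension.

This contract format has two weaknesses. First, users ignore the congestion that they cause, and the server pays for it. Second, [1] treats congestion-sensitive users, such as vehicles, separately from congestion-tolerant users, such as phones. In a mixed population, many tolerant users with little data can fill the quiet slots that sensitive users with much data need.

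The server already observes when each update arrives. It could therefore offer a *time-aware* contract, whose items also name a slot. We ask how far this can improve on the design in [1].

**Key Question 1:** *What is the largest saving from time-aware rewards in the model of [1]?*

**Key Question 2:** *Does the loss from time-blind rewards stay bounded when users differ in both data capacity and congestion sensitivity?*

**Key Question 3:** *Which time-blind contracts achieve the best worst-case guarantee?*

### B. Contributions

All results concern nonatomic users, with the server selecting among equilibria. All upper bounds compare costs at the same prices.

- *Exact limit in the original model.* With a common capacity and a common sensitivity, time-aware contracts save at most a fraction $\kappa\approx0.0947$ of the optimal time-blind cost. One-type instances approach this fraction (Theorem 1).
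- *Unbounded gap for mixed populations.* We construct markets with $J$ user types in which the cost ratio approaches $\sqrt J$. These markets have a small price cap, and the gap holds at every price vector below it. It thus arises under both the vertical and the horizontal interaction structure of [1] (Theorem 2).
- *Matching guarantee from simple contracts.* A linear reward with a minimum data size matches this lower bound asymptotically. The leading constant is sharp in each of four parameters taken separately: the number of slots, the number of types, the capacity ratio, and the sensitivity ratio (Theorem 3 and Corollary 1).
- *A limit for arbitrary mechanisms.* With a common sensitivity, no mechanism with voluntary participation saves more than $18.91\%$ of the optimal time-blind cost, even under complete information (Proposition 1). We do not claim that this constant is tight.

### C. Related Work

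The closest work is [1], which has a journal version [2]. Ding, Fang, and Huang [3] design federated learning contracts with multi-dimensional private information. Nguyen et al. [4] let rewards depend on the training round in which a client joins. There, time matters because of its effect on learning, whereas here it matters because of congestion.

Slot selection is a selfish routing game on parallel links. For fixed demand and quadratic latencies, optimal routing saves at most $2/(3\sqrt3)\approx38.5\%$ of the equilibrium cost [5]. That bound does not determine the server's saving, because the server also chooses participation and pays information rents. Suitably chosen unrestricted tolls can enforce optimal flows for heterogeneous users [6], [7]. Ferguson et al. [8] study bounded tolls and subsidies, and Jalota et al. [9] compare static and dynamic tolls in bottleneck models. We know of no earlier worst-case comparison of time-blind and time-aware contracts in the present market.

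We use several known ideas. The routing potential is due to Beckmann et al. [10]. The factor $\sqrt3$ in Lemma 1 reflects the known scaling between optimal and equilibrium flows for monomial latencies (see [11]). Lemma 2 starts from the standard screening payment formula, as in [1]. Separating users by congestion tolerance is the idea behind Paris Metro pricing [12]. Our upper bound combines geometric grouping, as in [13], with a charging argument familiar from valid utility games [14].

Section II gives the model. Sections III and IV treat the original and the heterogeneous model, and Section V treats equally sensitive users. Section VI gives numerical examples, and Section VII concludes.

## II. System Model

### A. Time Frame, User Types, and Strategies

*1) Time frame.* A training round has $T$ slots. Slot $t$ has background usage $h_t\ge0$ and price $p_t\in[0,p_0]$, where $p_0$ is the price cap. If a mass $n_t$ of users uploads in slot $t$, its load is $L_t=n_t+h_t$.

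*2) User types.* There are $J$ types of infinitesimal users. Type $j$ has mass $I_j>0$, marginal data cost $\theta_j\ge0$, congestion sensitivity $\beta_j\ge0$, and data capacity $m_j>0$. Each user's type is private. In the *basic model* of [1], all types share $\beta_j=\beta$ and $m_j=m$. The *heterogeneous model* drops this restriction.

*3) Contracts.* A *time-blind contract* is a finite menu of items $(d,r)$, with data size $d>0$ and reward $r\ge0$. A participant picks an item and any slot. A *time-aware contract* is a finite menu of items $(d,t,r)$, each of which requires uploading in slot $t$. A type-$j$ user can only pick items with $d\le m_j$.

### B. Payoffs and Costs

A type-$j$ user who supplies $d$ in slot $t$ for reward $r$ has payoff

$$r-\theta_jd-p_t-\beta_jL_t^2 .$$

Abstaining gives zero. If the total data size is $B$, the server's cost is

$$B^{-1/2}+\text{total rewards},$$

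where the first term is the accuracy loss. The weight that [1] places on rewards is absorbed into the unit of money.

### C. Equilibrium and Benchmarks

An *equilibrium* divides each type among its feasible choices, including abstention, so that every choice used by a type maximizes that type's payoff at the resulting loads. For a price vector $\boldsymbol p$, we define three values.

- $W_{\rm blind}$ is the infimum of the server's cost over time-blind contracts and their equilibria.
- $W_{\rm aware}$ is the corresponding infimum over time-aware contracts.
- $W_{\rm full}$ is the infimum of $B^{-1/2}+C$ over all assignments of users to feasible data sizes and slots. Users may be left out, and $C$ is the participants' total data, price, and congestion cost.

Under voluntary participation, rewards cover $C$, so no mechanism costs less than $W_{\rm full}$. A time-blind item can be offered in every slot. Hence

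$$0<W_{\rm full}\le W_{\rm aware}\le W_{\rm blind}.$$

The analysis in [1] also uses real-valued slot loads. Its contract stage, however, hires whole types and treats the users' network cost as given. We let this cost depend on participation and let an indifferent type split. Thus $W_{\rm blind}$ is the optimum of the contract format. Our lower bounds on it also apply to the particular contract in [1], while our upper bounds concern the optimum and use splitting.

## III. Value of Time-Aware Rewards in the Basic Model

A time-aware contract can change the routing, the participation, and the information rents at once. We first bound its network cost (Lemma 1). We then derive from it a time-blind contract at every smaller scale (Lemma 2). These two steps leave a one-dimensional extremal problem, which we solve in Theorem 1.

### A. Users' Network Cost

Write $\ell_t(x)=p_t+\beta(x+h_t)^2$. For $\beta>0$, let

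$$S_t(c)=\Big(\sqrt{(c-p_t)^+/\beta}-h_t\Big)^+,\qquad S(c)=\sum_tS_t(c).$$

For $n>0$, let $c(n)$ be the unique solution of $S(c)=n$. When a mass $n$ chooses slots freely, every occupied slot costs $c(n)$ and no slot costs less. For $\beta=0$, the same holds with $c(n)=\min_tp_t$.

**Lemma 1.** *The function $c(n)$ is nondecreasing, and $c(n)/n^2$ is nonincreasing. For any slot masses $n_t\ge0$ with sum $N>0$,*

$$\sum_tn_t\ell_t(n_t)\ge\frac1{\sqrt3}\int_0^{\sqrt3N}c(n)\,dn .$$

*Proof.* The case $\beta=0$ is immediate, so let $\beta>0$. The function $S$ is nondecreasing, and $S(z^2c)\ge zS(c)$ for $z\ge1$. Hence $c(n)\le c(zn)\le z^2c(n)$.

Put $a_t=\sqrt3n_t$ and $\bar c=c(\sqrt3N)$. Then

$$\int_0^{a_t}\ell_t=a_t\big(p_t+\beta(h_t^2+\sqrt3h_tn_t+n_t^2)\big)\le\sqrt3\,n_t\ell_t(n_t).$$

Moreover,

$$\sum_t\int_0^{a_t}(\bar c-\ell_t)\le\sum_t\int_0^\infty(\bar c-\ell_t)^+=\int_0^{\bar c}S=\sqrt3N\bar c-\int_0^{\sqrt3N}c .$$

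So $\sum_t\int_0^{a_t}\ell_t\ge\int_0^{\sqrt3N}c$, and the claim follows. ∎

### B. Server's Contracts at Smaller Scales

Call $r-\ell_t(n_t)$ the *net reward* of a participant in slot $t$.

**Lemma 2.** *Suppose that a time-aware equilibrium has participating mass $N>0$, data size $B$, and total net reward $P$. Then, for every $x\in(0,1]$,*

$$W_{\rm blind}\le(xB)^{-1/2}+xP+xN\,c(xN).$$

*Proof.* Order the users by increasing marginal cost. Let $\vartheta(z)$ be the marginal cost at position $z$, taken left-continuous.

Let $e_1<\dots<e_k$ be the data sizes in use. All choices in use with size $e_l$ have the same net reward $\pi_l$, since otherwise some user would switch. Put $e_0=\pi_0=0$ and $\Delta_l=e_l-e_{l-1}$. Let $N_l$ be the mass that supplies at least $e_l$.

Adding two users' incentive constraints shows that the one supplying more data has a weakly smaller marginal cost. So the largest marginal cost among the users counted in $N_l$ occurs at size $e_l$, and it is at least $\vartheta(N_l)$. Such a user weakly prefers $e_l$ to $e_{l-1}$, which gives $\pi_l-\pi_{l-1}\ge\Delta_l\vartheta(N_l)$. Therefore

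$$B=\sum_l\Delta_lN_l,\qquad P\ge\sum_l\Delta_lN_l\vartheta(N_l).$$

Define $N_l'=\min\{N_l,xN\}$ and $\Delta_l'=x\Delta_lN_l/N_l'$. Since $\Delta'_l\le\Delta_l$, the following time-blind items respect the capacity:

$$\Big(\sum_{i\le l}\Delta_i',\;\;c(xN)+\sum_{i\le l}\Delta_i'\vartheta(N_i')\Big),\qquad l=1,\dots,k .$$

At network cost $c(xN)$, item $l$ gives the user at position $z$ the payoff $\sum_{i\le l}\Delta_i'(\vartheta(N_i')-\vartheta(z))$. It is optimal to take exactly the increments with $N_i'\ge z$. The participating mass is then $N_1'=xN$, so this is an equilibrium.

Its data size is $\sum_l\Delta_l'N_l'=xB$. Its total net reward is $\sum_l\Delta_l'N_l'\vartheta(N_l')\le xP$. ∎

### C. Exact Worst-Case Saving

**Theorem 1.** *Let $\kappa=\frac2{\sqrt3}\left(\frac13-\ln\frac97\right)=0.0947\ldots$ In the basic model, at every price vector,*

$$W_{\rm aware}\ge(1-\kappa)\,W_{\rm blind}.$$

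*No smaller constant can replace $\kappa$, even for instances with one type and no background usage.*

*Proof.* Let $\psi(y)=y^{-1}-y^{-3/2}$, so that

$$y^{-1/2}+ya\ge1\iff a\ge\psi(y).\tag{1}$$

The function $\psi$ is increasing and concave on $(0,9/4]$, and its global maximum is $\lambda=\psi(9/4)=4/27$. At $y_1=49/36$ we have $y_1\psi(y_1)=1/7$ and $y_1\psi'(y_1)=2\psi(y_1)$. Direct integration gives

$$\frac23y_1\psi(y_1)+\int_{y_1}^{9/4}y\psi'(y)\,dy=\frac23-2\ln\frac97=\sqrt3\,\kappa.\tag{2}$$

*The inequality.* Take a time-aware equilibrium as in Lemma 2, and note that $P\ge0$. Put

$$W=W_{\rm blind},\qquad Y=BW^2,\qquad G(y)=\frac{P+N\,c(yN/Y)}{YW}.$$

By Lemma 1, $G$ is nondecreasing, $G(y)/y^2$ is nonincreasing, and the equilibrium costs the server at least

$$W\Big(Y^{-1/2}+\frac1{\sqrt3}\int_0^{\sqrt3Y}G\Big).\tag{3}$$

Lemma 2 with $x=y/Y$, together with (1), gives $G\ge\psi$ on $(0,Y]$.

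If $Y\le1$, then (3) is at least $W$. Otherwise put $w=\min\{Y,y_1\}$ and $z=\min\{Y,9/4\}$. Then $G(y)$ is at least $\psi(w)y^2/w^2$ on $(0,w]$, at least $\psi(y)$ on $[w,z]$, and at least $\psi(z)$ beyond $z$. Integration by parts yields

$$\int_0^{\sqrt3Y}G\ge\sqrt3\,Y\psi(z)-\Big[\frac23w\psi(w)+\int_w^zy\psi'(y)\,dy\Big].$$

The bracket is nondecreasing in $Y$, so by (2) it is at most $\sqrt3\kappa$. Since $\psi(z)\ge\psi(Y)$, (1) gives $Y^{-1/2}+Y\psi(z)\ge1$. Hence (3) is at least $(1-\kappa)W$.

*The extremal network.* Let $c_1=\psi(y_1)$, and let $\psi^{-1}:[0,\lambda]\to[1,9/4]$ be the increasing convex inverse of $\psi$. Define

$$S^*(c)=\begin{cases}y_1\sqrt{c/c_1},&0\le c\le c_1,\\ \psi^{-1}(c),&c_1\le c\le\lambda.\end{cases}$$

The two expressions are tangent at $c_1$, the first being concave and the second convex. Thus $S^*\le\psi^{-1}$. Also, $S^*(c)-y_1\sqrt{c/c_1}$ is continuous, convex, nondecreasing, and zero at the origin. By (2), $\int_0^\lambda S^*=\sqrt3\kappa$.

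Let $\mathcal C$ be the uniform closure, on $[0,\lambda]$, of the nonnegative combinations of the functions $f_p(c)=\sqrt{(c-p)^+}$ with $p\in[0,\lambda]$. The identity

$$(c-a)^+=\frac2\pi\int_a^\lambda \frac{f_p(c)}{\sqrt{p-a}}\,dp\qquad(0\le a<\lambda)$$

puts these ramp functions in $\mathcal C$. By piecewise linear interpolation, $\mathcal C$ contains every continuous convex nondecreasing function that vanishes at zero. So $S^*\in\mathcal C$.

Fix $\eta\in(0,1)$. Taking rational coefficients with a common denominator $Q$, we find finitely many prices $p_t\in[0,\lambda]$, possibly repeated, such that $S=Q^{-1}\sum_tf_{p_t}$ is within $\eta$ of $S^*$ on $[0,\lambda]$. This is the function $S$ of a network with $\beta=Q^2$ and $h_t=0$. Add $T'$ slots with price $p_0=\lambda$ and no background usage, which leaves $S$ unchanged on $[0,\lambda]$. Take one type, with mass $9/4$, capacity $1$, and $\theta=0$.

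*Its time-blind cost.* An equilibrium with participating mass $n>0$ and network cost $c$ costs the server at least $n^{-1/2}+nc$. If $c\ge\lambda$, this is at least $1$. Otherwise $n=S(c)\le(1+\eta)\psi^{-1}(c)$, so $c\ge\psi(n/(1+\eta))$. By (1), $W_{\rm blind}\ge(1+\eta)^{-1/2}$.

*Its time-aware cost.* Put $n_t=S_t(\lambda)/\sqrt3$ in each original slot. These masses sum to less than $9/4$, and we spread the remaining users evenly over the added slots. Offer the item $(1,t,\ell_t(n_t))$ for every slot $t$. Every choice gives payoff zero, so this is an equilibrium.

In each original slot, $n_t(\lambda-\ell_t(n_t))=\frac1{\sqrt3}\int_0^\lambda S_t$. As $T'\to\infty$, the server's cost therefore tends to

$$\frac23+\frac94\lambda-\frac1{\sqrt3}\int_0^\lambda S\;\le\;1-\kappa+\eta .$$

Letting $\eta\to0$ completes the proof. ∎

Theorem 1 supports the one-dimensional contract format of [1] within its own model. Ignoring upload times forgoes less than a tenth of the server's cost, whatever the prices, background usage, and marginal costs.

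## IV. Value of Time-Aware Rewards in the Heterogeneous Model

We now let capacities and sensitivities vary. Let $D$ be the ratio of the largest to the smallest capacity. Let $R$ be the ratio of the largest to the smallest positive sensitivity, with $R=1$ if none is positive.

### A. Lower Bound for Every Time-Blind Contract

In our construction, every type holds one unit of data in total. Each successive type spreads that unit over many more users, who tolerate much more congestion.

Fix integers $J\ge2$ and $0\le q<J$, a number $\epsilon\in(0,1/4]$, and $\sigma\in\{1,2\}$. Let $A=J$ if $\sigma=1$, and $A=1$ if $\sigma=2$. Put

$$u=\epsilon J^{-3/2},\qquad\tau=\epsilon/A,\qquad M=\frac1{\tau\sqrt u}=A\epsilon^{-3/2}J^{3/4}\ge8 .$$

For $j=1,\dots,J$, *block* $j$ consists of $\sigma^j$ slots, each with background usage $M^j$. Type $j$ has

$$I_j=(\sigma M)^j,\qquad m_j=1/I_j,\qquad\theta_j=u,\qquad\beta_j=um_jM^{-2j}.$$

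The price cap is $p_0=\tau^2um_{J-q}$. The parameter $q$ affects only this cap.

**Theorem 2.** *In this market, at every $\boldsymbol p\in[0,p_0]^T$,*

$$W_{\rm blind}\ge\frac1{\sqrt{q+1+4\epsilon}}\qquad\text{and}\qquad W_{\rm aware}\le\frac{1+7\epsilon}{\sqrt{J-q}} .$$

*One time-aware contract, independent of $\boldsymbol p$, achieves the second bound in all of its equilibria.*

*Proof.* For every $j\le J-q$ and every slot $t$ of block $j$, offer the item $(m_j,t,7um_j)$. Types above $j$ lack the capacity for it. A type $i<j$ would incur a congestion cost of at least $\beta_iM^{2j}\ge um_iM^2>7um_j$. So only type $j$ uses block $j$.

Some slot of block $j$ then has load at most $2M^j$. A type-$j$ user's cost there is at most $um_j+p_0+4um_j\le6um_j$. Hence all of type $j$ participates in every equilibrium. An equilibrium exists, obtained by equalizing network costs over the occupied slots of each block. The data size is $J-q$, and the rewards total $7u(J-q)\le7\epsilon/\sqrt{J-q}$.

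Now take any time-blind equilibrium. Let $v=\min_tL_t$, and let $i$ be the integer with $\tau M^i\le v<\tau M^{i+1}$. Every type falls under at least one of three cases.

1. *Types $j<i$.* Each participant's congestion cost is at least $\beta_jv^2\ge um_j\tau^2M^2=m_j$. If these types supply $y$ units of data, their rewards total at least $y$.

2. *Type $i$ and types $j>J-q$.* Together they supply at most $q+1$ units.

3. *Types $i<j\le J-q$.* A participant may move to the least loaded slot and keep the same reward. So any slot $t$ used by type $j$ satisfies $\beta_jL_t^2\le\beta_jv^2+p_0$. Since $p_0/\beta_j=\tau^2M^{2j}(\sigma M)^{-(J-q-j)}$,

$$L_t\le v+\sqrt{p_0/\beta_j}\le\tau M^ja_j,\qquad a_j=2^{-(j-i-1)}+2^{-(J-q-j)}.$$

In the third case $\tau a_j<1$, so type $j$ uses only blocks below $j$. These contain at most $A\sigma^j$ slots. Type $j$ therefore supplies at most $A\sigma^j\cdot\tau M^ja_j\cdot m_j=\epsilon a_j$, and these amounts sum to at most $4\epsilon$.

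With $a=q+1+4\epsilon\ge1$, the server's cost is at least $(a+y)^{-1/2}+y\ge a^{-1/2}$. ∎

Theorem 2 shows that recruiting one type on a large scale makes all more sensitive types too expensive. The lower bound uses only voluntary participation and free slot choice, so it holds even if the server observes types. It also holds whether the operator moves before the server or simultaneously with it.

The small price cap is what prevents the operator from sorting the users. The gap nevertheless survives large increases in the cap, since multiplying $p_0$ by $\sigma M$ raises $q$ by only one.

### B. Upper Bound from Threshold-Linear Contracts

The *threshold-linear contract* $\phi(\delta,\rho)$ is the time-blind menu with one item $(m_j,\rho m_j)$ for each capacity $m_j\ge\delta$. The threshold ensures that anyone who adds congestion also brings at least $\delta$ data.

We first show that the server can avoid paying for more data than it wants (Lemma 3). We then show that a suitable threshold collects nearly as much data as any group of similar users holds (Lemma 4).

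**Lemma 3.** *Let $B_0,\bar\rho>0$. If every equilibrium of $\phi(\delta,\bar\rho)$ has data size at least $B_0$, then $W_{\rm blind}\le B_0^{-1/2}+\bar\rho B_0$.*

*Proof.* Let $X$ be the polytope of masses $x_{jt}\ge0$ with $\sum_tx_{jt}\le I_j$, and with $x_{jt}=0$ whenever $m_j<\delta$. Put $B(x)=\sum_{j,t}m_jx_{jt}$. Map $(x,\rho)\in X\times[0,\bar\rho]$ to the set of pairs $(x',\rho')$ such that

- $x'\in X$ maximizes $\sum_{j,t}x'_{jt}\big((\rho-\theta_j)m_j-p_t-\beta_jL_t(x)^2\big)$, and
- $\rho'\in[0,\bar\rho]$ maximizes $\rho'(B_0-B(x))$.

This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $(x,\rho)$. Under a linear reward, either full capacity or abstention is always optimal, so $x$ is an equilibrium of $\phi(\delta,\rho)$.

If $B(x)<B_0$, then $\rho=\bar\rho$, which contradicts the hypothesis. If $B(x)>B_0$, then $\rho=0$. Hence $B(x)\ge B_0$ and $\rho B(x)\le\bar\rho B_0$. ∎

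Fix a *reference assignment* in which every participant supplies full capacity, with slot masses $n_t^*$ and loads $L_t^*$. Given $u>0$, call a type-$j$ user assigned to slot $t$ *cheap* if

$$\theta_jm_j+p_t+\beta_j(L_t^*)^2\le um_j.\tag{4}$$

**Lemma 4.** *Let $M\ge1$ and $\epsilon\in(0,1/4]$. Let $\mathcal G$ be a group of cheap users holding $b>0$ data. Suppose that at least one of the following holds:*

*(a) all users of $\mathcal G$ are assigned to one slot;*

*(b) $m_i\le Mm_j$ for all types $i,j$ in $\mathcal G$;*

*(c) $\beta_i\le M^3\beta_j$ for all types $i,j$ in $\mathcal G$.*

*Then, for some $\delta$, every equilibrium of $\phi(\delta,2M^2u/\epsilon^2)$ has data size $B\ge(1-2\epsilon)b$.*

*Proof.* Put $s=\sqrt2M/\epsilon$, so that the reward rate is $s^2u$. In an equilibrium with loads $L_t$, call a type-$j$ user of $\mathcal G$ with $m_j\ge\delta$ *blocked* if

$$\theta_jm_j+p_t+\beta_jL_t^2\ge s^2um_j\quad\text{for every slot }t.\tag{5}$$

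An unblocked user of $\mathcal G$ with $m_j\ge\delta$ can earn a positive payoff and has $\theta_j\le u<s^2u$. Such a user therefore supplies full capacity.

Suppose that a blocked user has reference slot $t$, and put $a=\theta_jm_j+p_t\le um_j$. By (5), $\beta_jL_t^2\ge s^2um_j-a>0$, so $\beta_j>0$. By (4),

$$s^2um_j-a\ge s^2(um_j-a)\ge s^2\beta_j(L_t^*)^2.$$

Thus $L_t\ge sL_t^*$. Since $h_t\ge0$, we obtain

$$n_t\ge s\,n_t^*\quad\text{for the reference slot $t$ of every blocked user.}\tag{6}$$

*Case (a).* Let $t$ be the common slot, and take $\delta=\epsilon b/n_t^*$. Users of $\mathcal G$ with capacity below $\delta$ hold at most $\epsilon b$. If nobody is blocked, then $B\ge(1-\epsilon)b$. Otherwise (6) gives $B\ge\delta sn_t^*\ge b$.

*Cases (b) and (c).* Let $\delta$ be the smallest capacity in $\mathcal G$ such that the users of $\mathcal G$ with capacity at most $\delta$ hold at least $\epsilon b$. Those with capacity below $\delta$ then hold less than $\epsilon b$. Call a user of $\mathcal G$ *medium* if the capacity lies in $[\delta,M\delta]$, and *large* if it exceeds $M\delta$.

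First suppose that no large user is blocked. This covers case (b), which has no large users. Let $b'$ be the data held by blocked medium users. Those with reference slot $t$ hold at most $M\delta n_t^*$. If there are any, (6) shows that the equilibrium collects at least $\delta sn_t^*$ in that slot. Summing over slots gives $B\ge(s/M)b'\ge b'/\epsilon$. If $b'\ge\epsilon b$, then $B\ge b$. Otherwise the unblocked medium and large users supply at least $(1-2\epsilon)b$.

Now suppose that a large user of type $i$ is blocked, so that (c) holds. Take any user of $\mathcal G$ with capacity $m_j\le\delta$, and let $t$ be that user's reference slot. By (4), $\theta_i\le u$ and $p_t\le um_j\le um_i$. Using (5), then $m_i\ge Mm_j$, then (4), and finally (c), we get

$$\beta_iL_t^2\ge(s^2-2)um_i\ge\frac{M^3}{\epsilon^2}um_j\ge\frac{M^3}{\epsilon^2}\beta_j(L_t^*)^2\ge\frac{\beta_i(L_t^*)^2}{\epsilon^2}.$$

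As $\beta_i>0$, this gives $n_t\ge n_t^*/\epsilon$. Slot $t$ thus collects at least $\delta n_t^*/\epsilon$, while its reference users of capacity at most $\delta$ hold at most $\delta n_t^*$. Summing over these slots gives $B\ge\epsilon b/\epsilon=b$. ∎

For $H\ge1$, let $F(H)$ be the solution $x\ge1$ of $x^{3x/4}=H$. As $H\to\infty$,

$$F(H)=\Big(\frac43+o(1)\Big)\frac{\ln H}{\ln\ln H}.$$

**Theorem 3.** *Suppose that $\min\{T,\,J,\,F(D),\,F(R^{1/3})\}\le K$. Then, at every price vector,*

$$W_{\rm blind}\le6\sqrt K\,W_{\rm full}.$$

*As $K\to\infty$, the factor $6$ can be replaced by $1+o(1)$, uniformly over instances and prices. Both bounds hold when the time-blind server uses only threshold-linear contracts.*

*Proof.* Take any assignment with data size $B^*>0$, and let $C$ be any number exceeding its total user cost. Replace each mass $x$ of type $j$ that supplies $d$ by a mass $xd/m_j$ that supplies $m_j$ in the same slot. This preserves the data size and does not increase the cost, so we may use the result as the reference assignment.

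Let $\epsilon\in(0,1/4]$ and $u=C/(\epsilon B^*)$. Users who are not cheap hold at most $C/u=\epsilon B^*$ data.

Choose $M\ge1$ and an integer $k\ge K+1$ with $M^{k-1}\ge K^{3K/4}$. We can divide the cheap users into at most $k$ groups that each satisfy a condition of Lemma 4.

- If $T\le K$ or $J\le K$, group them by slot or by type, respectively.
- If $F(D)\le K$, use $k-1$ capacity intervals of ratio $M$.
- If $F(R^{1/3})\le K$, use $k-1$ sensitivity intervals of ratio $M^3$, and one more group for sensitivity zero.

Some group holds at least $(1-\epsilon)B^*/k$ data. By Lemma 4, there is a threshold $\delta$ such that every equilibrium at the rate $\bar\rho=2M^2C/(\epsilon^3B^*)$ collects at least $(1-3\epsilon)B^*/k$. Put

$$\Gamma=\max\Big\{\sqrt{\frac k{1-3\epsilon}},\;\frac{(2M^2)^{1/3}}\epsilon\Big\}.$$

Then $\bar\rho\le\Gamma^3C/B^*$, and Lemma 3 applies with $B_0=B^*/\Gamma^2$. It gives $W_{\rm blind}\le\Gamma\big((B^*)^{-1/2}+C\big)$. Taking the infimum over assignments and $C$ yields $W_{\rm blind}\le\Gamma W_{\rm full}$.

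For the first bound, take $\epsilon=1/4$, $M=K^{3/4}$, and $k=\lceil K\rceil+1\le3K$. Then $\Gamma\le6\sqrt K$.

For the second, fix $\epsilon$ and take $M=\epsilon^2K^{3/4}$ and $k=\lceil(1+\epsilon)K\rceil+1$. These choices are admissible once $K$ is large in terms of $\epsilon$. The second term of $\Gamma$ is $(2\epsilon)^{1/3}\sqrt K\le\sqrt K$. Hence $\Gamma/\sqrt K\to\sqrt{(1+\epsilon)/(1-3\epsilon)}$, and $\epsilon$ can be arbitrarily small. ∎

Since $F(1)=1$, the ratio is at most $6$ whenever users share a capacity or share a sensitivity. An unbounded gap needs both kinds of heterogeneity.

### C. Worst-Case Comparison

**Corollary 1.** *Consider the supremum of $W_{\rm blind}/W_{\rm aware}$ over all instances and prices, subject to one of the restrictions below. As the corresponding parameter tends to infinity, the supremum has the stated value. The same values hold for $W_{\rm blind}/W_{\rm full}$.*

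| Restriction | Worst-case cost ratio |
|---|---|
| At most $T$ slots | $(1+o(1))\sqrt T$ |
| At most $J$ types | $(1+o(1))\sqrt J$ |
| Capacity ratio at most $D$ | $\big(\tfrac2{\sqrt3}+o(1)\big)\sqrt{\ln D/\ln\ln D}$ |
| Sensitivity ratio at most $R$ | $\big(\tfrac23+o(1)\big)\sqrt{\ln R/\ln\ln R}$ |

*Proof.* Theorem 3 gives the upper bounds. For the lower bounds, Theorem 2 with $q=0$ gives a ratio of at least

$$\frac{\sqrt J}{(1+7\epsilon)\sqrt{1+4\epsilon}} .$$

With $\sigma=1$, the market has $J$ slots and $J$ types. Letting $\epsilon\to0$ settles the first two rows.

With $\sigma=2$ and fixed $\epsilon$, the capacity ratio is

$$(2M)^{J-1}\le\exp\big(\tfrac34J\ln J+O_\epsilon(J)\big).$$

The sensitivity ratio $(2M^3)^{J-1}$ is at most the cube of this. For large $D$, the choice $J=\lfloor(1-\epsilon)F(D)\rfloor$ therefore meets the third restriction. For large $R$, the choice $J=\lfloor(1-\epsilon)F(R^{1/3})\rfloor$ meets the fourth. Let $D$ or $R$ tend to infinity, and then let $\epsilon\to0$. ∎

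Thus more elaborate time-blind menus cannot improve on threshold-linear contracts in any of these worst cases, even in the leading constant.

## V. Equally Sensitive Users

When all users share one sensitivity, a potential argument gives a much smaller constant than Theorem 3. This case includes the basic model.

**Proposition 1.** *If all types have the same sensitivity, with arbitrary capacities, then at every price vector*

$$W_{\rm full}\ge2\ln(3/2)\,W_{\rm blind}>0.8109\,W_{\rm blind}.$$

*Proof.* On the polytope $X$ of Lemma 3 with $\delta=0$, define the convex potential

$$\Phi(x)=\sum_{j,t}\theta_jm_jx_{jt}+\sum_t\int_0^{n_t}\ell_t .$$

Let $\varphi(y)=\min\{\Phi(x):B(x)=y\}$ for $0\le y\le\sum_jI_jm_j$. This function is continuous, convex, and nondecreasing, with $\varphi(0)=0$. Let $g$ be its left derivative.

For interior $y$, a minimizer defining $\varphi(y)$ also minimizes $\Phi(x)-g(y)B(x)$ over $X$. The first-order conditions make it an equilibrium of $\phi(0,g(y))$. Hence $W_{\rm blind}\le y^{-1/2}+yg(y)$.

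Take any assignment with data size $B>0$, and pass to full capacities as in Theorem 3. Its user cost is at least $\varphi(B)=\int_0^Bg$. Put $W=W_{\rm blind}$, $Y=BW^2$, and $G(y)=g(y/W^2)/W^3$. Then $G$ is nonnegative and nondecreasing, and $G\ge\psi$ on $(0,Y)$ by (1). The assignment's value is at least $W\big(Y^{-1/2}+\int_0^YG\big)$.

The factor in parentheses is at least $1$ if $Y\le1$. For $1\le Y\le9/4$, it is at least $\ln Y+3Y^{-1/2}-2\ge2\ln(3/2)$. It does not decrease beyond $9/4$, where $G(y)\ge4/27\ge\frac12y^{-3/2}$. ∎

## VI. Numerical Examples

### A. A Basic Market in Which Prices Barely Matter

The tight instances of Theorem 1 use specially chosen prices. Background usage alone produces almost the same saving.

Take one type with mass $9/4$, capacity $1$, $\theta=0$, and $\beta=6^6/7^7$. One slot has no background usage, and all others have $\beta h_t^2=\lambda=4/27$.

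In a time-blind equilibrium, either the network cost is at least $\lambda$, or the whole participating mass $n$ uses the first slot. In the first case the server's cost is at least $1$ by (1). In the second it is at least $n^{-1/2}+\beta n^3\ge1$, by the AM–GM inequality.

A time-aware server can place mass $\sqrt{\lambda/(3\beta)}$ in the first slot, spread the rest evenly, and reimburse each slot's cost. As $T\to\infty$, its cost is at most

$$1-\frac{686\sqrt7}{19683}+\frac94p_0+o(1).$$

With enough slots and a small enough cap, the saving exceeds $9.2\%$ whichever prices the operator sets.

### B. A Heterogeneous Market with Two Slots

Take two slots with zero prices and no background usage, and two types with $\theta_1=\theta_2=0$.

| Type | Mass | Capacity | Sensitivity |
|---|---|---|---|
| 1 | $1$ | $1$ | $10^{-2}$ |
| 2 | $100$ | $10^{-2}$ | $10^{-8}$ |

The time-aware items $(1,1,10^{-2})$ and $(10^{-2},2,10^{-4})$ support an equilibrium in which everyone participates. Hence $W_{\rm aware}\le2^{-1/2}+0.02<0.728$.

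Under a time-blind contract, let $x$ and $y$ be the participating fractions of the two types. The two loads are equal, and each is at least $50y$. The server's cost is therefore at least $(x+y)^{-1/2}+25xy^2$. This is at least $1$ if $x+y\le1$. Otherwise put $e=x+y-1$. Since $xy\ge e$ and $y\ge e$, the cost is at least $1-e/2+25e^2\ge0.9975$.

The saving exceeds $27\%$. By Proposition 1, no mechanism could save this much among equally sensitive users.

## VII. Conclusion

We have determined how far time-aware rewards can improve on the contract format of [1], for nonatomic users and at equal prices. With a common capacity and sensitivity, the supremum of the saving is $\kappa\approx9.47\%$. When both vary, the cost ratio is unbounded, and Corollary 1 gives its exact leading growth in four parameters. A server facing such a mixed population under capped prices can gain substantially by writing upload slots into its contract.

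Our upper bounds do not cover an operator that changes its prices in response to the contract format, although the lower bound of Theorem 2 does. Matching upper bounds in that setting remain open, as does the best constant in Proposition 1.
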